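\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Two-sided bounds for the $L^q$ empirical process of sub-Gaussian vectors with a Gaussian component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be the sum of a standard Gaussian vector and an independent sub-Gaussian vector. We determine the order of the $L^q$ empirical process of the linear functionals of $X$ for every $0<q<\infty$, every bounded index set and every sample size. The constants depend only on $q$ and the sub-Gaussian constant. For $q>1/2$ the answer is expressed through Gaussian widths. For $q\le1/2$ it involves the $\gamma_2$ functional of a singular metric, regularized at a scale that depends on the sample size. On sets of unit vectors, the same functional governs piecewise smooth functions with a jump or a power singularity. For such $X$ and such sets, we deduce the optimal sample size for restricted isometry in $\ell_q$, the order of the uniform Kolmogorov distance of the marginals, and, if the set contains two well-separated directions, the order of the error of random hyperplane tessellations.
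\end{abstract}

\section{Introduction}
Let $G$ be a standard Gaussian vector in $\bR^d$, and write $|\cdot|$ for the Euclidean norm. Throughout the paper,
\begin{equation}\label{eq:model}
X=G+Z,\quad\text{where $Z$ is independent of $G$ and }\|\langle Z,v\rangle\|_{\psi_2}\le K|v|\text{ for all }v\in\bR^d.
\end{equation}
Here $K\ge1$ and $\|\xi\|_{\psi_2}=\inf\{a>0:\bE e^{\xi^2/a^2}\le2\}$. The vector $Z$ need not be centered or have independent coordinates. After a linear change of the index set, the case $Z=0$ covers all centered Gaussian vectors. Let $X_1,\dots,X_N$ be independent copies of $X$, let $P_N$ and $P$ denote the empirical and the true mean, and put $Y_v=\langle X,v\rangle$. For $0<q<\infty$ and a bounded set $T\subset\bR^d$, we study the $L^q$ empirical process
\[
\Pi_q(T)=\sup_{v\in T}\big|(P_N-P)|Y_v|^q\big|.
\]

Upper bounds are known for all sub-Gaussian classes when $q\ge1$. For $q=2$ see \cite{MPT,Dirksen}. The range $q\ge2$ is due to Al-Ghattas, Chen and Sanz-Alonso \cite{ACS}, with another proof in \cite{AV}, and the range $1\le q\le2$ to Shang \cite{Shang}. Write $\ell_*(T)=\bE\sup_{v\in T}|\langle G,v\rangle|$ and $D=\sup_{v\in T}|v|$. In our setting, \cite[Theorem 1]{Shang} says that for $q\ge1$ and $u\ge1$, with probability at least $1-e^{-u}$,
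\begin{equation}\label{eq:known}
\Pi_q(T)\le C_{q,K}\bigg(\frac{\ell_*(T)^q}{N^{\min\{1,q/2\}}}+D^{q-1}\frac{\ell_*(T)}{\sqrt N}+D^q\Big(\sqrt{\frac uN}+\frac{u^{q/2}}{N^{\min\{1,q/2\}}}\Big)\bigg).
\end{equation}
The sharpness discussed in \cite{Shang} concerns classes generated by a single function. Matching lower bounds are also known for Gaussian covariance matrices and moment tensors, where $T$ is an ellipsoid \cite{KL,ACS}. Exponents below $1$ have been studied for finite-dimensional subspaces of $L^q$, with bounds in terms of the dimension \cite{DK}. Finally, the decomposition theorem of Bednorz and Martynek \cite{BMa,Talagrand} gives a two-sided description of any empirical process, but one of its terms is again the supremum of a random process. These results leave the following question.

\begin{framed}\centering
Which geometric quantity gives the order of $\Pi_q(T)$ for each set $T$ and each $N$?
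\end{framed}

We answer it under \eqref{eq:model}. A lower bound needs some assumption beyond sub-Gaussian tails: if $X$ has independent random signs as coordinates and $T$ is the canonical basis, then $\Pi_q(T)=0$.

For a metric space $(T,\varrho)$, recall that
\[
\gamma_2(T,\varrho)=\inf\sup_{v\in T}\sum_{n\ge0}2^{n/2}\diam(A_n(v)).
\]
The infimum runs over increasing sequences of partitions $(\mathcal A_n)$ of $T$ with $|\mathcal A_0|=1$ and $|\mathcal A_n|\le2^{2^n}$, and $A_n(v)$ is the cell containing $v$. For $0\le\alpha<1$ and $0<r\le1$, put
\[
\Lambda_\alpha(t)=\Big(\int_0^1(y+t)^{2\alpha-2}dy\Big)^{1/2},\qquad \theta_{\alpha,r}(\eps)=\eps\,\Lambda_\alpha(\eps+r),\qquad \varrho_{\alpha,r}(u,v)=\theta_{\alpha,r}(|u-v|).
\]
Since $\theta_{\alpha,r}(\eps)$ increases and $\theta_{\alpha,r}(\eps)/\eps$ decreases, $\varrho_{\alpha,r}$ is a metric. For $\eps\le2$, up to constants depending on $\alpha$,
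\begin{equation}\label{eq:regimes}
\theta_{\alpha,r}(\eps)\asymp\begin{cases}\eps(\eps+r)^{\alpha-1/2},&\alpha<1/2,\\ \eps\sqrt{\log(1+1/(\eps+r))},&\alpha=1/2,\\ \eps,&\alpha>1/2.\end{cases}
\end{equation}
For a nonempty set $A\subset S^{d-1}$, define
\[
\Gamma_\alpha(A,r)=1+\gamma_2(A,\varrho_{\alpha,r}),\qquad
\Psi_\alpha(A,N)=\inf_{0<r\le1}\Big(r^{1+\alpha}+\frac{\Gamma_\alpha(A,r)}{\sqrt N}\Big).
\]
Finally, let
\[
H_q(x)=\begin{cases}x/\sqrt N+x^q/N,&q\ge2,\\ x/\sqrt N,&q<2,\ x\le\sqrt N,\\ (x/\sqrt N)^q,&q<2,\ x>\sqrt N,\end{cases}
\qquad
\Theta_q(A)=H_q(\ell_*(A))+\1_{\{q\le1/2\}}\min\{1,\Psi_q(A,N)\}.
\]
Our main result is proved in Section~\ref{sec:Lq}.

\begin{Theorem}\label{theo:Lq}
Assume \eqref{eq:model}. Let $0<q<\infty$, let $T\subset\bR^d$ be bounded with $D>0$, and put $T_t=\{v/|v|:v\in T,\ |v|\ge t\}$. Then, for all $N\ge1$ and $1\le p<\infty$,
\[
\|\Pi_q(T)\|_{L^p}\asymp\sup_{0<t<D}t^q\,\Theta_q(T_t)+D^qH_q(\sqrt p),
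\]
with constants depending only on $q$ and $K$. In particular, $\bE\Pi_q(T)\asymp\Theta_q(T)$ when $T\subset S^{d-1}$.
\end{Theorem}

Thus, for $q\ge1$, the bound \eqref{eq:known} has the right order on every set of unit vectors. For other sets it can lose a power of the dimension. If $1<q\le2$, $N\ge d$ and $T=\{e_1\}\cup d^{-1/(2q)}S^{d-1}$, then $\bE\Pi_q(T)\asymp N^{-1/2}$, while \eqref{eq:known} gives $d^{(q-1)/(2q)}N^{-1/2}$.

Theorem~\ref{theo:Lq} rests on a result that does not use homogeneity. For a nonempty finite set $S\subset\bR$, let $e_S(y)=\min\{1,\dist(y,S)\}$. Suppose that $\phi:\bR\to\bR$ is $C^2$ outside $S$ and that, for some $M\ge1$ and $0<\beta<1$,
\[
|\phi'(y)|\le Me_S(y)^{\beta-1},\qquad|\phi''(y)|\le Me_S(y)^{\beta-2}\qquad(y\notin S).
\]
We call $\phi$ a \emph{link of order $\alpha$} in each of the following cases:
\begin{enumerate}
\item[(a)] $\alpha=0$, and $\phi(s+)\ne\phi(s-)$ for some $s\in S$;
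\item[(b)] $\alpha=\beta\le1/2$, $\phi$ is continuous, and $|\phi'(y)|\ge|y-s|^{\alpha-1}/M$ on a one-sided neighbourhood of some $s\in S$;
\item[(c)] $\alpha=\beta>1/2$, and $\phi$ is continuous and not constant.
\end{enumerate}
For example, the indicator of a half-line has order $0$, and $|y|^q$ has order $q$ when $q<1$. Put
\[
E_N(\phi,T)=\bE\sup_{v\in T}|(P_N-P)\phi(Y_v)|.
\]
As usual, the expectation of a supremum is understood as its least upper bound over finite index sets.

\begin{Theorem}\label{theo:link}
Assume \eqref{eq:model}, and let $\phi$ be a link of order $\alpha$. There are $c,C>0$, depending only on $\phi$ and $K$, such that for every nonempty $T\subset S^{d-1}$ and every $N\ge1$,
\[
c\min\{1,\Psi_\alpha(T,N)\}\le E_N(\phi,T)\le C\,\Psi_\alpha(T,N).
\]
\end{Theorem}

The $L^q$ process therefore has two phase transitions. The known one, at $q=2$, comes from large values of $Y_v$. The one at $q=1/2$ comes from small values, because the derivative of $|y|^q$ is square integrable near $0$ exactly when $q>1/2$. Roughly speaking, for $q<1/2$ the limiting Gaussian process has local metric $|u-v|^{q+1/2}$, but a finite sample sees this roughness only above a critical scale $r$. Removing the singularity on $[-r,r]$ costs $r^{1+q}$, and $\Psi_q$ balances this cost against the complexity of the regularized process. The lower bound says that this balance is optimal for every set.

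Several ingredients of the proof have precedents. Softening a discontinuity is used in \cite{PV}, and the separation into a net and a local width in \cite{OR,DMS}. Our conditional treatment of increments is inspired by Schechtman \cite{Schechtman}. As in \cite{Dirksen,Shang}, the upper bound ends with a self-bounding inequality. The lower bound uses the classical multiplier inequality, see \cite{GZ,LT}.

\section{Applications}
In this section $X$ satisfies \eqref{eq:model} and $T\subset S^{d-1}$ is nonempty. We use two facts. The definition gives
\begin{equation}\label{eq:doubling}
\Gamma_\alpha(T,r)\le\Gamma_\alpha(T,r')\le(r/r')\,\Gamma_\alpha(T,r)\qquad(0<r'\le r\le1).
\end{equation}
Also, $\ell_*(T)\asymp1+\gamma_2(T,|\cdot|)$ by the majorizing measure theorem, so
\begin{equation}\label{eq:width}
\ell_*(T)\le C\,\Gamma_\alpha(T,r),\qquad\text{and}\qquad\Psi_\alpha(T,N)\asymp\ell_*(T)/\sqrt N\ \text{ if }\alpha>1/2.
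\end{equation}

\subsection{Restricted isometry in $\ell_q$}
Let $\mathbb X$ be the matrix with rows $X_1,\dots,X_N$, and set
\[
N_q(T,\delta)=\begin{cases}\delta^{-2}\,\Gamma_q(T,\delta^{1/(1+q)})^2,&0<q\le1/2,\\ \delta^{-2}\ell_*(T)^2,&1/2<q\le2,\\ \delta^{-2}\ell_*(T)^2+\delta^{-1}\ell_*(T)^q,&q>2.\end{cases}
\]
\begin{Corollary}\label{coro:RIP}
There are $c,C>0$, depending only on $q$ and $K$, such that for $0<\delta\le c$ the inequality
\[
\bE\sup_{v\in T}\Big|\frac{\|\mathbb Xv\|_q^q}{N\,\bE|Y_v|^q}-1\Big|\le\delta
\]
holds if $N\ge CN_q(T,\delta)$ and fails if $N\le cN_q(T,\delta)$.
\end{Corollary}
\begin{proof}
Since $\bE|Y_v|^q\asymp1$, the left side has order $\Theta_q(T)$. This settles the case $q>1/2$. For $q\le1/2$, \eqref{eq:width} gives $\min\{1,\Theta_q\}\asymp\min\{1,\Psi_q\}$. For sufficiency, take $r^{1+q}$ to be a small multiple of $\delta$ and use \eqref{eq:doubling}. Conversely, if $\Psi_q\le C\delta$, then some $r$ satisfies $r^{1+q}\le2C\delta$ and $\Gamma_q(T,r)\le2C\delta\sqrt N$. Apply \eqref{eq:doubling} again.
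\end{proof}

\begin{Remark}
Let $q<1/2$, $d\ge2$, $0<\eps\le1$, and $T=\{v\in S^{d-1}:|v-e_1|\le\eps\}$. Volumetric entropy estimates and \eqref{eq:regimes} give $\gamma_2(T,\varrho_{q,r})\asymp\theta_{q,r}(\eps)\sqrt d$. Hence
\[
\bE\Pi_q(T)\asymp\frac1{\sqrt N}+\begin{cases}(\eps^2d/N)^{(1+q)/3},&\eps^2d\le N\le d/\eps,\\ \eps^{q+1/2}\sqrt{d/N},&N\ge d/\eps.\end{cases}
\]
Caps with the same value of $\eps^2d$ have comparable Gaussian widths and can have different rates. So $\ell_*(T)$ and $N$ do not determine the order of the process when $q<1/2$.
\end{Remark}

\subsection{Half-spaces and hyperplane tessellations}
Consider
\[
\Delta=\sup_{v\in T,\,s\in\bR}\big|(P_N-P)\1_{\{Y_v>s\}}\big|,\qquad
\Delta'=\sup_{u,v\in T}\Big|(P_N-P)\big|\1_{\{Y_u>0\}}-\1_{\{Y_v>0\}}\big|\Big|.
\]
The first is the largest Kolmogorov distance between an empirical marginal and the true one. For Gaussian $X$, Bartl and Mendelson \cite{BM} bound it through $\gamma_1(T)$ up to logarithms. They also obtain a variance-sensitive dependence on $s$, which we do not address.

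The second compares the fraction of hyperplanes $X_i^\perp$ separating $u$ and $v$ with its mean. When $Z=0$, this mean is the normalized geodesic distance. Upper bounds go back to \cite{PV,OR}, and lower bounds for particular sets appear in \cite{DS} and, for affine hyperplanes, in \cite{DMS}.

\begin{Corollary}\label{coro:half}
With constants depending only on $K$, we have $\bE\Delta\asymp\min\{1,\Psi_0(T,N)\}$. The same holds for $\bE\Delta'$ if $T$ contains $u,v$ with $|\langle u,v\rangle|\le1/2$. In both cases, for $0<\delta\le c$, the sample size that is necessary and sufficient for expected error at most $\delta$ has order $\delta^{-2}\Gamma_0(T,\delta)^2$.
\end{Corollary}
\begin{proof}
The upper bound for $\Delta$ follows from Lemma~\ref{lem:DKW} and \eqref{eq:fixed} below. The lower bound is Theorem~\ref{theo:link} for $\phi=\1_{(0,\infty)}$.

Write $f_v=\1_{\{Y_v>0\}}$. Symmetrization and contraction give $\bE\Delta'\le C(E_N(\phi,T)+N^{-1/2})$. For fixed $u$, we have $|f_v-f_u|=(1-2f_u)(f_v-f_u)$, and the factor $1-2f_u=\pm1$ can be absorbed into the symmetrizing signs. Hence $E_N(\phi,T)\le C(\bE\Delta'+N^{-1/2})$. By Lemma~\ref{lem:marg}(iii), a pair with $|\langle u,v\rangle|\le1/2$ is separated with probability in $[c,1-c]$, so $\bE\Delta'\ge cN^{-1/2}$. The last assertion follows as in Corollary~\ref{coro:RIP}.
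\end{proof}

\section{Proof of Theorem~\ref{theo:link}}

\subsection{Notation and preliminaries}
Unless stated otherwise, $c,C$ depend only on $\phi$ and $K$. We drop the index $\alpha$ when it is clear, and write $\varrho=\varrho_{\alpha,r}$, $\Gamma(r)=\Gamma_\alpha(T,r)$ and $Y_{v,i}=\langle X_i,v\rangle$. Euclidean balls are denoted by $B(v,a)$, independent random signs by $\sigma_i$, and the standard normal density by $\nu$. For $0<t\le5$ and $0<\eps\le4$, the definitions give
\begin{equation}\label{eq:Lambda}
ct^{2\alpha-1}\le\Lambda(t)^2\le t^{2\alpha-2},\qquad\eps/6\le\theta_r(\eps)\le\min\{\eps^\alpha,6\sqrt\eps\}.
\end{equation}

\paragraph{The critical radius.}
By \eqref{eq:doubling}, $\Gamma$ is continuous and nonincreasing. If $\Gamma(1)\le\sqrt N$, let $r_*$ be the solution of $\Gamma(r)=r^{1+\alpha}\sqrt N$. Otherwise let $r_*=1$. Considering $r\le r_*$ and $r\ge r_*$ separately, we get
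\begin{equation}\label{eq:fixed}
r_*^{1+\alpha}\le\min\{1,\Psi_\alpha(T,N)\}\le2r_*^{1+\alpha}.
\end{equation}

\paragraph{Facts about $\gamma_2$.}
The majorizing measure theorem \cite{Talagrand} states that the expected supremum of a centered Gaussian process is comparable to $\gamma_2$ of its canonical metric. If a process $(W_a)$ satisfies $\|W_a-W_b\|_{\psi_2}\le\varrho(a,b)$, then $\|\sup_a|W_a-W_{a_0}|\|_{L^p}\le C(\gamma_2+\sqrt p\,\diam)$ for $p\ge1$ \cite{Dirksen,Talagrand}. We record two consequences.

First, if $f$ is $1$-Lipschitz and $u\ge1$, then with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:Lip}
\sup_{v\in T}|(P_N-P)f(Y_v)|\le C(\ell_*(T)+\sqrt u)/\sqrt N.
\end{equation}
Second, let $\xi_i$ be independent vectors with $\|\langle\xi_i,v\rangle\|_{\psi_2}\le|v|$ for all $v$, let $m_i\ge0$, and let $A\subset B(0,a)$. Then
\begin{equation}\label{eq:Chevet}
\bE\sup_{v\in A}\sum_im_i\langle\xi_i,v\rangle^2\le C\Big(\max_im_i\,\big(\bE\sup_{v\in A}\langle G,v\rangle\big)^2+a^2\sum_im_i\Big).
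\end{equation}
This is the sub-Gaussian Chevet inequality. To see it, note that on $B_2^N\times A$ the increments of $\sum_i\sigma_i\sqrt{m_i}x_i\langle\xi_i,v\rangle$ are dominated by those of the Gaussian process $\max_i\sqrt{m_i}\langle G,v\rangle+a\sum_ig_i\sqrt{m_i}x_i$.

We also need three elementary properties, valid in any metric space for a finite set $A$.
\begin{enumerate}
\item[(G1)] If $A$ is $a$-separated, then $a\sqrt{\log|A|}\le C\gamma_2(A)$.
\item[(G2)] $\gamma_2(A\cup\{x\})\le\diam(A\cup\{x\})+\sqrt2\,\gamma_2(A)$.
\item[(G3)] If $T=\bigcup_{x\in A}T^x$ and each $T^x$ lies within distance $a$ of $x$, then
\[
\gamma_2(T)\le C\big(\gamma_2(A)+a\sqrt{\log(e|A|)}+\max_x\gamma_2(T^x)\big).
\]
\end{enumerate}
The first is the pigeonhole principle. For the second, shift the partitions by one level and add the cell $\{x\}$. For the third, make the sets $T^x$ disjoint and let $m$ be the first level that allows $|A|$ cells. Below level $m$, use the partitions induced by those of $A$. At level $m$ use the sets $T^x$, and at level $n>m$ use their $(n-1)$-th partitions.

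\paragraph{Marginals of $X$.}
\begin{Lemma}\label{lem:marg}
Let $u\in S^{d-1}$.
\begin{enumerate}
\item[(i)] The density $p_u$ of $Y_u$ satisfies $ce^{-Cy^2}\le p_u(y)\le Ce^{-cy^2}$.
\item[(ii)] Conditionally on $Y_u=y$, we have $\|\langle X,z\rangle\|_{\psi_2}\le C(1+|y|)|z|$ for all $z\in\bR^d$.
\item[(iii)] Let $v\in S^{d-1}$, $\eps=|u-v|>0$ and $|u+v|\ge1/2$. For each $B>0$, the density of $(Y_u,Y_v)$ is at least $c_B/\eps$ on $\{(y,y'):|y|\le B,\ |y-y'|\le\eps\}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
We have $p_u(y)=\bE\nu(y-\langle Z,u\rangle)$. This is at least $\frac12\nu(|y|+2K)$ and at most $\nu(y/2)+\bP(|\langle Z,u\rangle|>|y|/2)$, which proves (i).

Given $Y_u=y$, the component of $G$ orthogonal to $u$ is still standard Gaussian. The conditional law of $Z$ has density $\nu(y-\langle Z,u\rangle)/p_u(y)\le Ce^{Cy^2}$ with respect to its original law. By Jensen's inequality, this change of measure multiplies $\psi_2$ norms by at most $C(1+|y|)$. Decomposing $z$ along $u$ and $u^\perp$ gives (ii).

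The vectors $(u+v)/|u+v|$ and $(u-v)/\eps$ are orthonormal. As in (i), the joint density of the corresponding marginals is bounded below on compact sets. The change of variables has Jacobian $2/(\eps|u+v|)\ge1/\eps$, and (iii) follows.
\end{proof}

Put $R_N(\phi,T)=\bE\sup_{v\in T}|\sum_{i\le N}\sigma_i\phi(Y_{v,i})|$. By (i), $\phi(Y_v)$ has variance at least $c$ and fourth moment at most $C$. Together with the symmetrization inequalities \cite{LT}, this gives
\begin{equation}\label{eq:sym}
E_N(\phi,T)\ge c/\sqrt N,\qquad R_N(\phi,T)\asymp NE_N(\phi,T).
\end{equation}
The same argument applies to $\phi(y)=|y|^q$ for every $q>0$.

\subsection{Generic chaining: the upper bound}
We may assume that $T$ is finite. Let $\tau(y)=\frac12+\frac1\pi\arctan y$ and $U_v=\tau(Y_v)\in(0,1)$. By Lemma~\ref{lem:marg}(i), $U_v$ has density at most $C$. Since $|\tau(y')-\tau(y)|\le C|y'-y|/(1+|y|)$, Lemma~\ref{lem:marg}(ii) gives
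\begin{equation}\label{eq:cond}
\|U_v-U_u\|_{\psi_2}\le C|u-v|\quad\text{conditionally on }U_u.
\end{equation}
The quantity $\Delta$ is unchanged when $Y_v$ is replaced by $U_v$.

\begin{Lemma}\label{lem:chain}
Let $S'\subset\bR$ be finite and nonempty, $e=e_{S'}$, $0\le\alpha<1$ and $0<r\le1$. Let $h$ be Lipschitz, with $|h|\le1$ and $|h'|\le(e+r)^{\alpha-1}$ almost everywhere. Then, with $C$ depending only on $\alpha$, $K$ and $|S'|$,
\[
\bE\sup_{v\in T,\,|s|\le1}|(P_N-P)h(U_v-s)|\le C\,\frac{\Gamma_\alpha(T,r)}{\sqrt N}\Big(1+\frac{\bE\Delta}r\Big)^{1/2}.
\]
\end{Lemma}
\begin{proof}
We first claim that
\[
|h(x+z)-h(x)|\le C|z|(e(x)+r+|z|)^{\alpha-1}.
\]
If $|z|\le(e(x)+r)/2$, this follows from the bound on $h'$. Otherwise it suffices to bound the left side by $C|z|^\alpha$. That follows from $|h|\le1$ if $\alpha=0$ or $|z|\ge1$, and by integrating $|h'|$ in the remaining case. The right side of the claim increases with $|z|$, so for every $\eps>0$,
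\begin{equation}\label{eq:h}
|h(x+z)-h(x)|\le C(|z|+\eps)(e(x)+r+\eps)^{\alpha-1}.
\end{equation}

\emph{Stochastic argument.} For $a=(u,s)$ put $W_a=\sum_i\sigma_ih(U_{u,i}-s)$. For $b=(v,s')\ne a$ put $\eps=|u-v|+|s-s'|\le4$ and
\[
V_{ab}^2=\eps^2\sum_{i=1}^N\big(e(U_{u,i}-s)+r+\eps\big)^{2\alpha-2}.
\]
Given $(U_{u,i})_{i\le N}$, the summands of $W_b-W_a$ are independent and symmetric. By \eqref{eq:cond} and \eqref{eq:h}, the squares of their $\psi_2$ norms sum to at most $CV_{ab}^2$. Therefore
\begin{equation}\label{eq:incr}
\bP(|W_b-W_a|>CxV_{ab})\le2e^{-x^2}\qquad(x>0).
\end{equation}

\emph{Deterministic argument.} Let $t=r+\eps$. The function $x\mapsto(e(x-s)+t)^{2\alpha-2}$ has integral at most $C\Lambda(t)^2$ on $[0,1]$. Its total variation is at most $Ct^{2\alpha-2}\le C\Lambda(t)^2/r$, by \eqref{eq:Lambda}. Its empirical and true means differ by at most $\Delta$ times this variation. Hence, for all $a,b$,
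\begin{equation}\label{eq:V}
V_{ab}\le C\theta_r(\eps)\sqrt{N(1+\Delta/r)}.
\end{equation}

\emph{Combining the two.} By continuity, we may restrict $s$ to a finite set. Give the index set the metric $\theta_r(\eps)$. Since $\theta_r$ is subadditive and $\theta_r(\eps)\le6\sqrt\eps$, product partitions show that its $\gamma_2$ functional is at most $C\Gamma(r)$. Choose a point in each cell of nearly optimal partitions, which we may take to be eventually singletons. Call $(a,b)$ an edge of level $n$ if $b$ represents a cell of level $n$ and $a\ne b$ represents its parent. There are at most $2^{2^n}$ such edges. Let $\Xi$ be the maximum of $|W_b-W_a|/(2^{n/2}V_{ab})$ over all edges of all levels. By \eqref{eq:incr} and a union bound, $\bE\Xi^2\le C$. Summing \eqref{eq:V} along the chains from the root $a_0$ gives
\[
\sup_a|W_a-W_{a_0}|\le C\,\Xi\,\Gamma(r)\sqrt{N(1+\Delta/r)}.
\]
Since $\bE|W_{a_0}|\le\sqrt N$, symmetrization and the Cauchy--Schwarz inequality finish the proof.
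\end{proof}

\begin{Lemma}\label{lem:DKW}
If $\Gamma_\alpha(T,r)\le r^{1+\alpha}\sqrt N$, then $\bE\Delta\le Cr$, where $C$ depends only on $K$.
\end{Lemma}
\begin{proof}
Comparing integrands gives $\theta_{0,r}\le r^{-\alpha}\theta_{\alpha,r}$, so $\Gamma_0(T,r)\le r\sqrt N$. Let $h(x)=\min\{1,x_+/r\}$. Then $h(x-s)\le\1_{\{x>s\}}\le h(x-s+r)$. At $x=U_v$, the means of the two outer functions differ by at most $Cr$. Applying Lemma~\ref{lem:chain} to $h/2$, with order $0$ and $S'=\{0\}$, we obtain $\bE\Delta\le Cr+Cr(1+\bE\Delta/r)^{1/2}$. Since $\Delta\le1$, this implies the claim.
\end{proof}

We now prove the upper bound of Theorem~\ref{theo:link}. Let $B=1+\max_{s\in S}|s|$, and let $\phi_1$ equal $\phi$ on $[-B,B]$, extended by the constants $\phi(\pm B)$. Then $\phi_1$ is bounded and $\phi-\phi_1$ is Lipschitz. By \eqref{eq:Lip} and \eqref{eq:width}, the latter contributes at most $C\Psi_\alpha(T,N)$. If $\Gamma(1)>\sqrt N$, then $\Psi_\alpha\ge1$ and we are done.

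Otherwise take $r=r_*$. Write $\phi_1=\chi\circ\tau$, extend $\chi$ by constants, and put $S'=\tau(S)$ and $e=e_{S'}$. Outside $S'$, the function $\chi$ is locally Lipschitz with $|\chi'|\le Ce^{\alpha-1}$. Each component of $\{e<r\}$ has length between $2r$ and $2r|S|$, and $\chi$ oscillates by at most $Cr^\alpha$ on its closure. Replace $\chi$ on each component by the affine interpolation of its endpoint values. The resulting function $h$ is bounded and Lipschitz, and
\[
|h'|\le C(e+r)^{\alpha-1},\qquad|\chi-h|\le Cr^\alpha\1_{\{e<r\}}.
\]
Hence $|(P_N-P)(\chi-h)(U_v)|\le Cr^\alpha(r+\Delta)$ for all $v$. Lemmas~\ref{lem:chain} and~\ref{lem:DKW} now give $E_N(\phi_1,T)\le Cr^{1+\alpha}$, and we conclude by \eqref{eq:fixed}.

\subsection{The lower bound}
Throughout this subsection, $\lambda=r^{1+\alpha}\sqrt N$. We show that $R_N\ge c\lambda\sqrt N$ whenever $r$ is small and $\Gamma(r)\ge\lambda$. The complexity of $T$ may lie below or above the scale $r$, and the two cases need different arguments.

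Fix $s\in\bR$ and $0<t_0\le1/2$ as follows. In case (a), $s$ is a point with $J=\phi(s+)-\phi(s-)\ne0$, and $|\phi(y')-\phi(y)|\ge|J|/2$ whenever $s-t_0<y<s<y'<s+t_0$. In the other cases, $(s,s+2t_0)$ is disjoint from $S$, and on this interval
\begin{equation}\label{eq:nondeg}
|\phi'(y)|\ge c(y-s)^{\alpha-1}\ \text{ in case (b)},\qquad|\phi'(y)|\ge c\ \text{ in case (c)}.
\end{equation}
To arrange this in case (b), we may replace $\phi(y)$ by $\phi(-y)$ and $X$ by $-X$. Note that $\Lambda(t)^2\le1/t$ in case (a), and $\Lambda\le C$ in case (c).

\subsubsection{Below the critical scale}
\begin{Lemma}\label{lem:cap}
For every $c_1>0$ there are $\delta,r_0\in(0,1/2]$ and $c'>0$ with the following property. If $r\le r_0$, $\lambda\ge2$, $v_0\in S^{d-1}$, and $A\subset S^{d-1}\cap B(v_0,\delta r)$ satisfies $\gamma_2(A,\varrho)\ge c_1\lambda$, then $R_N(\phi,A)\ge c'\lambda\sqrt N$.
\end{Lemma}
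\begin{proof}
The constants $c,C$ in this proof do not depend on $\delta$. We take $r_0\le t_0/2$ with $r_0^\beta\le\delta^2$, and choose $\delta$ at the end. Write $v=\rho_vv_0+v^\perp$ with $v^\perp\perp v_0$, and put $Y=Y_{v_0}$ and $D_v=\langle X,v^\perp\rangle$. Then
\[
Y_v=\rho_vY+D_v,\qquad|v^\perp|\le\delta r,\qquad0\le1-\rho_v\le\delta^2r^2.
\]

\emph{Step 1: passing to a subset.} Let $w(A)=\bE\sup_{v\in A}\langle G,v^\perp\rangle$. On $A$ we have $\varrho(u,v)\le\Lambda(r)|u-v|\le2\Lambda(r)|u^\perp-v^\perp|$. By the majorizing measure theorem, $\Lambda(r)w(A)>\delta\lambda$ if $\delta$ is small in terms of $c_1$. A singleton has $w=0$, and adding one point increases $\Lambda(r)w$ by at most $2\delta r\Lambda(r)\le\delta\lambda$. We may therefore replace $A$ by a finite subset such that $w=w(A)$ satisfies
\begin{equation}\label{eq:thin}
\delta\lambda\le\Lambda(r)w\le2\delta\lambda.
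\end{equation}

\emph{Step 2: linearization.} We construct $\sigma$-fields $\cG_0\subset\cG$ and $\cG_0$-measurable variables $\iota\in\{0,1\}$, $a$, $b$ and $m\ge0$. The last three vanish when $\iota=0$, and
\begin{gather}
\big|\iota\,\bE[\phi(Y_v)\mid\cG]-a-bD_v\big|\le m(D_v^2+\delta^2r^2)\qquad(v\in A),\label{eq:lin}\\
\bE b^2\ge c\Lambda(r)^2,\qquad|b|\le Cr^{\alpha-1},\qquad m\le Cr^{\alpha-2},\qquad\bE m\le Cr^{\alpha-1}.\label{eq:bm}
\end{gather}
In addition, the projection $G^\perp$ of $G$ on $v_0^\perp$ will be independent of $(Z,\cG_0)$. On $\{\iota=1\}$, the projection $X^\perp$ will be sub-Gaussian with constant $C$ conditionally on $\cG_0$.

Suppose first that $\alpha>0$. For $y\notin S$ and $x\in\bR$,
\[
|\phi(y+x)-\phi(y)-\phi'(y)x|\le Ce_S(y)^{\alpha-2}x^2.
\]
For $|x|\le e_S(y)/2$ this is Taylor's formula. For larger $|x|$ it follows from the bound on $\phi'(y)$ and from $|\phi(y+x)-\phi(y)|\le C(|x|^\alpha+|x|)$. Let $\cG_0$ be generated by $Y$ and $\cG$ by $(G,Z)$. Set
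\[
\iota=\1_{\{s+r<Y<s+t_0\}},\qquad a=\iota\phi(Y),\qquad b=\iota\phi'(Y),\qquad m=C\iota(Y-s)^{\alpha-2}.
\]
Since $e_S(Y)\ge Y-s$ when $\iota=1$, the choice $x=D_v-(1-\rho_v)Y$ gives \eqref{eq:lin}. The bounds \eqref{eq:bm} follow from \eqref{eq:nondeg} and Lemma~\ref{lem:marg}(i). Conditional sub-Gaussianity is Lemma~\ref{lem:marg}(ii).

Suppose now that $\alpha=0$. Here we obtain a linear term by averaging over $Y$. Write $Y=g+\zeta$, where $g=\langle G,v_0\rangle$ and $\zeta=\langle Z,v_0\rangle$. Using extra randomness, let
\[
\bP(\iota=1\mid G,Z)=\1_{\{|\zeta|\le2K,\ |Y-s|\le r\}}\,\frac{\nu(|s|+2K+1)}{\nu(g)}.
\]
Then $\bP(\iota=1)\asymp r$. Given $\iota=1$, the variable $Y$ is uniform on $[s-r,s+r]$ and independent of $(Z,G^\perp)$, while $Z$ is conditioned on an event of probability at least $1/2$. Let $\cG_0$ be generated by $\iota$ and $\cG$ by $(\iota,Z,G^\perp)$. On $\{\iota=1\}$,
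\[
\bP(Y_v>s\mid\cG)=\kappa\Big(\frac{D_v-s(1-\rho_v)}{2r\rho_v}\Big),\qquad\text{where }\kappa(x)=\min\{1,(\tfrac12+x)_+\}.
\]
The function $\kappa$ is $1$-Lipschitz and satisfies $|\kappa(x)-\frac12-x|\le x^2$. Its argument differs from $D_v/(2r)$ by at most $C\delta^2r(1+|D_v|)$. So this probability is $\frac12+D_v/(2r)$ up to an error $C(\delta^2+D_v^2/r^2)$. Moreover, for $y\ne s$,
\[
|\phi(y)-\phi(s-)-J\1_{\{y>s\}}|\le C(|y-s|^\beta+|y-s|)\le Cr^\beta\big(1+(y-s)^2/r^2\big).
\]
Since $|Y_v-s|\le Cr+|D_v|$ and $r^\beta\le\delta^2$, we obtain \eqref{eq:lin} and \eqref{eq:bm} with
\[
a=\iota(\phi(s-)+J/2),\qquad b=\iota J/(2r),\qquad m=C\iota/r^2.
\]

\emph{Step 3: the linear term dominates.} Perform this construction independently for each observation. Average over the signs with $\iota_i=0$, and apply Jensen's inequality and \eqref{eq:lin}. Since $\sum_i\sigma_ia_i$ is centered and does not depend on $v$,
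\[
R_N(\phi,A)\ge\bE\sup_{v\in A}\sum_i\sigma_ib_iD_{v,i}-\bE\sup_{v\in A}\sum_im_i(D_{v,i}^2+\delta^2r^2).
\]
The vectors $\sigma_iG_i^\perp$ are independent standard Gaussian vectors in $v_0^\perp$, independent of $(\sigma_i,Z_i,b_i)_{i\le N}$. Keeping them fixed and averaging over the signs removes the contribution of the $Z_i$. The first term is thus at least $w\,\bE(\sum_ib_i^2)^{1/2}$.

Since $rN\ge\lambda^2\ge1$, \eqref{eq:Lambda} and \eqref{eq:bm} give $b^2\le C\Lambda(r)^2/r\le CN\bE b^2$. Therefore $\bE(\sum_ib_i^2)^2\le C(N\bE b^2)^2$, and H\"older's inequality yields $\bE(\sum_ib_i^2)^{1/2}\ge c\sqrt N\Lambda(r)$. By \eqref{eq:thin}, the first term is at least $c\delta\lambda\sqrt N$.

For the second term, apply \eqref{eq:Chevet} conditionally on the fields $\cG_0$. By \eqref{eq:thin} and \eqref{eq:Lambda}, $w^2\le C\delta^2r^3N$. The second term is therefore at most
\[
C\big(r^{\alpha-2}w^2+\delta^2r^2Nr^{\alpha-1}\big)\le C\delta^2r^{1+\alpha}N=C\delta^2\lambda\sqrt N.
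\]
It remains to choose $\delta$ small enough.
\end{proof}

\subsubsection{Above the critical scale}
\begin{Lemma}\label{lem:net}
For every $c_1>0$ and $0<\delta\le1/2$ there are $\lambda_0,c'>0$ with the following property. Let $A\subset S^{d-1}$ be finite, with $|u-v|\ge\delta r$ and $|u+v|\ge1/2$ for all distinct $u,v\in A$. If $\lambda\ge\lambda_0$ and $\gamma_2(A,\varrho)\ge c_1\lambda$, then $R_N(\phi,A)\ge c'\lambda\sqrt N$.
\end{Lemma}
\begin{proof}
\emph{Step 1: one pair.} Let $u,v\in A$ be distinct and $\eps=|u-v|$. We claim that
\begin{equation}\label{eq:pair}
\bE\min\{(\phi(Y_u)-\phi(Y_v))^2,\eps^{2\alpha}\}\ge c\eps^2\Lambda(\eps)^2.
\end{equation}
We use the density bound of Lemma~\ref{lem:marg}(iii). In case (a), the region $s-t_0\eps/2<y<s<y'<s+t_0\eps/2$ contributes at least $c\eps$. In the other cases, integrate over $s<y<s+t_0$ and $t_0\eps/4<y'-y<t_0\eps/2$. The derivative has constant sign on $(s,s+2t_0)$. By \eqref{eq:nondeg}, $|\phi(y')-\phi(y)|$ is at least $c\eps(y-s+\eps)^{\alpha-1}$ in case (b), and at least $c\eps$ in case (c). For small $c$, both lower bounds are at most $\eps^\alpha$. Integration gives \eqref{eq:pair}.

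The truncated variable in \eqref{eq:pair} lies in $[0,\eps^{2\alpha}]$ and has mean at least $c\eps^{1+2\alpha}$. By Chernoff's inequality, with probability at least $1-e^{-c_2\delta rN}$,
\begin{equation}\label{eq:iso}
\sum_{i=1}^N(\phi(Y_{u,i})-\phi(Y_{v,i}))^2\ge cN\varrho(u,v)^2.
\end{equation}

\emph{Step 2: all pairs of a subset.} Let $\eta\le\min\{c_1,1\}$ be chosen below, and let $\lambda_0=2/\eta$. Replace $A$ by a minimal subset with $\gamma_2(A,\varrho)\ge\eta\lambda$. Since $\varrho\le2$, (G2) gives $\gamma_2(A,\varrho)\le3\eta\lambda$. The points of $A$ are $c\delta r^{\alpha+1/2}$-separated for $\varrho$, so (G1) gives
\[
\log|A|\le C\eta^2\delta^{-2}rN.
\]
Choose $\eta$ so that the right side is at most $c_2\delta rN/4$. Then \eqref{eq:iso} holds for all pairs with probability at least $1-|A|^{-2}\ge3/4$. Let $g_i$ be independent standard Gaussian variables. The majorizing measure theorem, applied conditionally on the sample, yields
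\begin{equation}\label{eq:gauss}
\bE\sup_{v\in A}\Big|\sum_ig_i\phi(Y_{v,i})\Big|\ge c\eta\lambda\sqrt N.
\end{equation}

\emph{Step 3: from Gaussian multipliers to signs.} Let $k(t)=|\{i\le N:|g_i|>t\}|$ and $R_0=0$. Write $g_i=\sigma_i\int_0^\infty\1_{\{|g_i|>t\}}dt$. Since the observations are identically distributed, the left side of \eqref{eq:gauss} is at most $\int_0^\infty\bE R_{k(t)}(\phi,A)\,dt$.

For $k\le N$ we have $R_k\le R_N$. The upper bound of Theorem~\ref{theo:link}, applied to $A$ with sample size $k$, also gives
\[
R_k(\phi,A)\le C\big(kr^{1+\alpha}+\sqrt k\,\Gamma_\alpha(A,r)\big)\le C\lambda\sqrt k.
\]
As $\bE\sqrt{k(t)}\le\sqrt{2N}e^{-t^2/4}$, we get for every $L>0$
\[
c\eta\lambda\sqrt N\le L\,R_N(\phi,A)+C\lambda\sqrt N\int_L^\infty e^{-t^2/4}dt.
\]
Choosing $L$ large in terms of $\eta$ proves the lemma.
\end{proof}

\subsubsection{Combining the two scales}
Let $0<\delta\le1/2$ and $0<r\le1$. Choose a maximal set $A_1\subset T$ whose distinct points satisfy $|u\pm v|\ge1/2$. The balls $B(x,1/2)$ with $x\in\pm A_1$ cover $T$. Since $\varrho\le2$ and $\theta_r(1/2)\ge1/12$, (G3) and (G1) give
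\[
\gamma_2(T,\varrho)\le C\Big(1+\gamma_2(A_1,\varrho)+\max_{x\in\pm A_1}\gamma_2(T\cap B(x,1/2),\varrho)\Big).
\]
In the piece attaining the maximum, choose a maximal set $A_2$ that is $\delta r$-separated in the Euclidean norm. Its points satisfy $|u+v|\ge1$. Using (G3) and (G1) again,
\begin{equation}\label{eq:split}
\Gamma(r)\le C_0\Big(1+\gamma_2(A_1,\varrho)+\gamma_2(A_2,\varrho)+\max_{v_0\in A_2}\gamma_2(T\cap B(v_0,\delta r),\varrho)\Big),
\end{equation}
where $C_0$ is an absolute constant.

Set $c_1=1/(4C_0)$. Take $\delta$ and $r_0$ from Lemma~\ref{lem:cap}, and then $\lambda_0$ from Lemma~\ref{lem:net}. Let $r=\min\{r_*,r_0\}$, so that $\Gamma(r)\ge\lambda$. If $\lambda\le\max\{2,4C_0,\lambda_0\}$, then \eqref{eq:sym} already gives $E_N(\phi,T)\ge cr^{1+\alpha}$. Otherwise one of the last three terms in \eqref{eq:split} is at least $c_1\lambda$. Lemma~\ref{lem:cap} or Lemma~\ref{lem:net}, together with \eqref{eq:sym}, then gives the same conclusion. By \eqref{eq:fixed}, $r^{1+\alpha}\ge c\min\{1,\Psi_\alpha(T,N)\}$. Theorem~\ref{theo:link} follows.\qed

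\section{Proof of Theorem~\ref{theo:Lq}}\label{sec:Lq}
Constants now depend only on $q$ and $K$. The function $\phi(y)=\min\{|y|^q,1\}$ is a link of order $\alpha=\min\{q,3/4\}$, with $S=\{-1,0,1\}$. We first treat a nonempty set $A\subset S^{d-1}$, and write $\ell=\ell_*(A)$.

\paragraph{Upper bound on the sphere.}
We claim that for $u\ge1$,
\begin{equation}\label{eq:tail}
\bP\big(\Pi_q(A)>C(\Theta_q(A)+H_q(\sqrt u))\big)\le e^{-u}.
\end{equation}
For $q\ge1$ this is \eqref{eq:known}. Let $q<1$, and suppose first that $\max\{\ell,\sqrt u\}\le\sqrt N$. Since $\phi$ is bounded, Theorem~\ref{theo:link} and \eqref{eq:width} give $E_N(\phi,A)\le C\Theta_q(A)$. The bounded differences inequality adds a deviation term $C\sqrt{u/N}$. The remainder $|y|^q-\phi(y)$ is $1$-Lipschitz and is controlled by \eqref{eq:Lip}.

If instead $\max\{\ell,\sqrt u\}>\sqrt N$, use \eqref{eq:known} with exponent $2$. With probability at least $1-e^{-u}$,
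\[
\Pi_q(A)\le C+\sup_{v\in A}(P_NY_v^2)^{q/2}\le C\big((\ell+\sqrt u)/\sqrt N\big)^q.
\]
This proves \eqref{eq:tail}.

\paragraph{Lower bound on the sphere.}
The contraction principle \cite{LT} gives $R_N(\phi,A)\le2R_N(|\cdot|^q,A)$. By \eqref{eq:sym}, Theorem~\ref{theo:link} and \eqref{eq:width},
\begin{equation}\label{eq:low}
\bE\Pi_q(A)\ge c\min\{1,\Psi_\alpha(A,N)\}\ge c'\min\{1,\ell/\sqrt N\}.
\end{equation}
If $q\ge2$, keeping a single observation and using Jensen's inequality and the symmetry of $G$ gives
\[
R_N(|\cdot|^q,A)\ge\bE\sup_{v\in A}|Y_v|^q\ge\ell^q.
\]
Since $\ell/\sqrt N\le\ell^q/N$ when $\ell\ge\sqrt N$, we get $\bE\Pi_q(A)\ge c\Theta_q(A)$.

If $q<2$, only the case $\ell>\sqrt N$ remains. Let $\xi=N^{-1/2}\sum_iG_i$, and choose $\hat v\in A$ as a measurable function of $\xi$ with $|\langle\xi,\hat v\rangle|\ge\frac12\sup_{v\in A}|\langle\xi,v\rangle|$. Each vector $X_i-\xi/\sqrt N$ is sub-Gaussian and independent of $\xi$. By the equivalence of moments of Gaussian seminorms \cite{LT},
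\[
\bE\Pi_q(A)\ge\frac1N\sum_i\bE|\langle X_i,\hat v\rangle|^q-C\ge c(\ell/\sqrt N)^q-C'.
\]
By \eqref{eq:low} we also have $\bE\Pi_q(A)\ge c$, so again $\bE\Pi_q(A)\ge c\Theta_q(A)$.

\paragraph{The deviation term.}
Fix a unit vector $v$ and put $\zeta_i=|Y_{v,i}|^q-\bE|Y_v|^q$. Symmetrization and Jensen's inequality give
\[
\Big\|\sum_i\zeta_i\Big\|_{L^p}\ge\frac12\,\bE|\zeta_1|\,\Big\|\sum_i\sigma_i\Big\|_{L^p}\ge c\sqrt{N\min\{p,N\}}.
\]
The left side is also at least $\|\zeta_1\|_{L^p}\ge cp^{q/2}$, by Lemma~\ref{lem:marg}(i). If $p\ge N$, the same lemma shows that with probability at least $e^{-Cp}$, every $\zeta_i$ exceeds $(p/N)^{q/2}$. These three estimates yield
\[
\|\Pi_q(\{v\})\|_{L^p}\ge cH_q(\sqrt p).
\]

\paragraph{General sets.}
By homogeneity, $\Pi_q(T)\ge t^q\Pi_q(T_t)$ for $0<t<D$. The lower bound of Theorem~\ref{theo:Lq} follows from the two preceding paragraphs. In the other direction,
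\[
\Pi_q(T)\le2^q\sup_{j\ge1}\,(2^{-j}D)^q\,\Pi_q(T_{2^{-j}D}).
\]
Apply \eqref{eq:tail} to the $j$-th set with $u+j$ in place of $u$. Since $H_q(ax)\le a^{\max\{1,q\}}H_q(x)$ for $a\ge1$, we have $2^{-jq}H_q(\sqrt{u+j})\le CH_q(\sqrt u)$. A union bound shows that, with probability at least $1-e^{-u}$,
\[
\Pi_q(T)\le C\Big(\sup_{0<t<D}t^q\Theta_q(T_t)+D^qH_q(\sqrt u)\Big).
\]
Integrating this tail bound, with the same growth estimate for $H_q$, gives the upper bound in $L^p$.\qed

\end{document}
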